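# THE MINIMAX RISK OF REGRESSION UNDER ARBITRARY COVARIATE SHIFT, WITHOUT LOGARITHMIC FACTORS

Claude

*Autonomous unpublished manuscript*

We determine, up to a constant factor, the minimax risk of squared-loss regression under covariate shift for every source design, target distribution and sample size, whenever the regression class is the unit ball of a UMD space. Such classes include $\ell_p$, Sobolev, Besov and Schatten balls with exponents in $(1,\infty)$. The constant does not depend on the dimension or on the shift, and no overlap is assumed. The risk is given by a geometric quantity that adds up local packing bounds over all scales. The lower bound is a multiscale form of Fano's method and holds for every symmetric convex class. The upper bound is attained by balancing weights that are optimized jointly for many linear functionals of the regression function. We show that the formula fails for $\ell_1$ balls, so that some geometric condition is needed. If the design is fixed and the noise vector is known only to be sub-Gaussian, the same estimator is minimax up to a universal constant over every compact symmetric convex class.

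**1. Introduction.** Under covariate shift, a learner sees labels at covariates from a source distribution $P$ and is evaluated under a target distribution $Q$. A basic question is how small the target error can be for a given $P$, $Q$ and regression class $\mathcal F$. When $P=Q$, the answer is given by local metric entropy [1, 2, 3], and it is correct up to constants for all bounded convex classes [4, 5]. That theory uses the fact that one metric measures both how distinguishable two functions are and how costly it is to confuse them. Under a shift there are two metrics, and they may be unrelated.

Answers up to constants are known in two further general cases. When $Q$ is a point mass, the risk is a two-point modulus of continuity [6]. When $\mathcal F$ is an ellipsoid, it is the value of a matrix optimization problem [7]. Linear estimators suffice in both cases, and they are optimal up to logarithms for intersections of ellipsoids [8]. They can be far from optimal for $\ell_p$ balls with $p<2$, even without a shift [9]. For such classes the polyhedral estimates of [10] are near-optimal in certain diagonal problems. Other work gives rates for Hölder or kernel classes in terms of an index of the shift [11, 12, 13, 14], or bounds for general classes through moduli of transfer [15]. To our knowledge, the risk for a general pair $(P,Q)$ was not known up to constants even for linear regression over an $\ell_{3/2}$ ball.

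In this paper, we determine it for every class whose norm has the unconditional martingale difference (UMD) property. A single local packing cannot give the answer, since it can lose an unbounded factor already for a Euclidean ball. We therefore use a *tower* of packings of rapidly growing sizes, which share the norm budget of the class. We prove that the Fano bounds of the levels add, without any orthogonality between them. We then construct an estimator from balancing weights and bound its risk, by convex duality, through a prior on the class. Finally, we decompose that prior into a martingale and use decoupling to turn the martingale into a tower. The two bounds meet in Thm. 5, which is our main result. We close by studying what remains true without the UMD property. All proofs are in the appendix.

**2. Adding Packing Bounds Across Scales.** In this section we set up the problem, define packing towers, and show that they bound the risk from below.

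2.1. *Setting.* We observe $(X_i,Y_i)$, $i=1,\dots,n$, where
$$Y_i=f_0(X_i)+\epsilon_i$$
and the $\epsilon_i$ are independent $\mathcal N(0,\sigma^2)$ variables, independent of the covariates. We treat two designs together. Under a *fixed design*, the $X_i$ are arbitrary given points and $P$ is their empirical distribution. Under a *random design*, they are independent draws from a known $P$.

The target $Q$ is any known distribution, and it may be singular to $P$. It may, for example, be the empirical distribution of the test covariates. A fixed design also covers labels pooled from several sources or from the target.

We write $\langle\cdot,\cdot\rangle_P$ and $\|\cdot\|_P$ for the inner product and norm of $L_2(P)$, and likewise for $Q$. The *source norm* is
$$\|f\|_{\rm S}=\sqrt n\,\|f\|_P/\sigma .$$
In both designs, the Kullback–Leibler (KL) divergence between the laws of the data under $f$ and $f'$ is $\|f-f'\|_{\rm S}^2/2$.

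We know that $f_0$ lies in $\mathcal F$, the unit ball of a space of measurable functions with norm $\|\cdot\|_{\mathcal F}$. Thus $\mathcal F$ is convex and symmetric. The following is assumed throughout.

ASSUMPTION 1. *$\mathcal F$ is compact in $L_2(P+Q)$. Under a random design, there is also $M<\infty$ such that every $f\in\mathcal F$ satisfies $|f|\le M$, $P$-almost surely.*

We set $\kappa=1$ under a fixed design and $\kappa=2+3M/\sigma$ under a random design. The minimax risk is
$$\mathfrak R^2=\inf_{\hat f}\ \sup_{f_0\in\mathcal F}\ \mathbb E\|\hat f-f_0\|_Q^2 ,$$
where $\hat f$ may be randomized and need not lie in $\mathcal F$.

2.2. *Packing Towers.* Let $b_j=16^j$. For a finite list $S$ of functions, with repetitions allowed, let $\operatorname{sep}(S)$ be the least $\|\cdot\|_Q$-distance between two of its entries.

DEFINITION 1. A *packing tower* is a finite sequence of lists $S_0,\dots,S_J$ in the span of $\mathcal F$, where $S_j$ has $2^{b_j}$ entries, such that independent uniform draws $D_j$ from $S_j$ satisfy
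$$\mathbb ED_j=0,\qquad \mathbb E\|D_j\|_{\rm S}^2\le b_j\quad\text{for all }j,\qquad \mathbb E\Big\|\sum_jD_j\Big\|_{\mathcal F}^2\le1 .$$
The *tower value* $\mathfrak T$ is given by $\mathfrak T^2=\sup\sum_j\operatorname{sep}(S_j)^2$, the supremum being over all packing towers.

Each level is a local packing of the kind used in Fano's method: its log-cardinality matches its KL radius. The levels interact only through the last constraint. A level can be skipped by filling it with zeros.

Let $\omega=\sup\{\|f\|_Q:f\in\mathcal F,\ \|f\|_{\rm S}\le1\}$ be the two-point modulus. The tower with the single level $(f,-f)$ shows that $\mathfrak T\ge2\omega$. By homogeneity,
$$(2.1)\qquad \|f\|_Q\le\omega\max\{\|f\|_{\mathcal F},\|f\|_{\rm S}\}\le\tfrac12\mathfrak T\max\{\|f\|_{\mathcal F},\|f\|_{\rm S}\}.$$

EXAMPLE 1. Let $Q$ be a point mass. A list of $L$ reals with separation $s$ has variance at least $s^2(L^2-1)/12$. Also, eq. (2.1) and Jensen's inequality give $\mathbb E\|D_j\|_Q^2\le\omega^2(1+b_j)$. Summing over $j$ yields $2\omega\le\mathfrak T\le3\omega$. The lowest level dominates, and we recover the modulus of [6].

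EXAMPLE 2. Let $f_\theta(x)=\theta^Tx$ on $\mathbb R^d$. Choose a fixed design and a target with $\|f_\theta\|_{\rm S}=\|\theta\|_2$ and $\|f_\theta\|_Q^2=\sum_i\theta_i^2/i$, and let $\mathcal F$ be a Euclidean ball. As its radius grows, $\mathfrak R^2$ tends to $\sum_{i\le d}1/i\ge\ln d$. However, the $b$th entropy number of the diagonal operator with entries $i^{-1/2}$ is $O(b^{-1/2})$ [16], so every single level has separation $O(1)$. About $\ln d$ levels are needed to reach the risk.

2.3. *The Lower Bound.* Fano's inequality applied to one level bounds the risk by the largest term of a tower. The next theorem gives the whole sum.

THEOREM 1. *For every $\mathcal F$, design and target, $\mathfrak R\ge\mathfrak T/15$.*

The proof draws $f_0$ from the tower and reveals the levels one at a time, largest first. This splits the Bayes risk into one term per level. The difficulty is that uncertainty about the smaller levels might absorb the uncertainty about the current one. We rule this out by describing the posterior mean of all the smaller levels with few bits, using a recursive version of Maurey's sampling argument [17].

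**3. Simultaneous Balancing.** In this section we construct the estimator and bound its risk by duality. No geometric condition on $\mathcal F$ is needed yet.

3.1. *The Estimator.* For $h\in L_2(Q)$, a weight function $w\in L_2(P)$ gives the estimate $\frac1n\sum_iw(X_i)Y_i$ of $\langle h,f_0\rangle_Q$. Its worst-case absolute bias is the imbalance
$$\mathfrak B(w;h)=\sup_{f\in\mathcal F}\big\{\langle h,f\rangle_Q-\langle w,f\rangle_P\big\}\ge0 .$$
This is the dual-norm imbalance of [18]. For one functional, trading it against variance gives the minimax linear weights of [6, 18, 19].

To estimate $f_0$ itself, many functionals must be estimated well at once. We therefore replace the variance by a maximum of noise terms. With independent standard normal $g_i$, independent of the covariates, put
$$\Xi(w)=\frac{\kappa\sigma}{n}\sum_{i=1}^ng_i\,w(X_i).$$

DEFINITION 2. Fix $\eta>0$. Let $\mathcal H$ be a finite subset of the unit ball of $L_2(Q)$ such that $\|f-f'\|_Q\le\max_{h\in\mathcal H}|\langle h,f-f'\rangle_Q|+\eta$ for all $f,f'\in\mathcal F$. *Simultaneous balancing* (SB) chooses weights $w=(w_h)_{h\in\mathcal H}$ that minimize, to within $\eta$,
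$$\mathfrak E(w)=\Big(\mathbb E\max_{h\in\mathcal H}\big\{\mathfrak B(w_h;h)+|\Xi(w_h)|\big\}^2\Big)^{1/2},$$
and returns
$$\hat f_{\rm SB}\in\operatorname*{argmin}_{f\in\mathcal F}\ \max_{h\in\mathcal H}\Big|\langle h,f\rangle_Q-\frac1n\sum_iw_h(X_i)Y_i\Big| .$$

A suitable $\mathcal H$ is obtained by normalizing the elements of an $\eta/2$-net of $\mathcal F-\mathcal F$. Both optimization problems are convex, and the weights do not depend on the labels. The second step is a polyhedral estimate in the sense of [10]. The set $\mathcal H$ can be exponentially large, and we make no claim of computational efficiency.

THEOREM 2. *For every $f_0\in\mathcal F$, $(\mathbb E\|\hat f_{\rm SB}-f_0\|_Q^2)^{1/2}\le2\mathfrak E(w)+\eta$.*

3.2. *Duality.* The obstruction to good weights is a prior whose conditional means are small in source norm unless we condition on a rare event.

DEFINITION 3. A random element $Z$ of $\mathcal F$ on a finite probability space is *diffuse* if
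$$\big\|\mathbb E[Z\mid A]\big\|_{\rm S}^2\le\log_2\frac2{\mathbb P(A)}\qquad\text{for every event $A$ with }\mathbb P(A)>0 .$$
We let $\mathfrak V^2=\sup\mathbb E\|Z\|_Q^2$, the supremum being over diffuse $Z$.

THEOREM 3. *For every finite subset $\mathcal H$ of the unit ball of $L_2(Q)$, $\inf_w\mathfrak E(w)\le4\kappa\mathfrak V$.*

The prior consists of conditional means of the noise given the maximizing $h$. Treating an expected maximum as an optimization over couplings in this way goes back to Fernique; see [20, 21] for recent uses.

**4. The Minimax Risk.** In this section we close the gap between $\mathfrak T$ and $\mathfrak V$ for UMD classes, and then consider general classes.

4.1. *UMD Classes.* We use the following standard condition [22, 23].

DEFINITION 4. The *UMD constant* $\beta\in[1,\infty]$ of $\mathcal F$ is the least number such that
$$\mathbb E\Big\|\sum_is_id_i\Big\|_{\mathcal F}^2\le\beta^2\,\mathbb E\Big\|\sum_id_i\Big\|_{\mathcal F}^2$$
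for all fixed signs $s_i$ and all finite martingale difference sequences $(d_i)$ taking finitely many values in the span of $\mathcal F$.

Hilbert norms have $\beta=1$. For $1<p,q<\infty$, the constants of $L_p$, $L_q(L_p)$ and the Schatten $p$-class are bounded in terms of the exponents alone, and passing to a subspace does not increase them [23, Chs. 4–5]. So $\beta$ is free of the dimension for linear regression over $\ell_p$, mixed-norm and Schatten balls, and for $\ell_p$-sums of reproducing kernel Hilbert spaces. The same holds for Sobolev balls in $W^{k,p}$ on any domain and for Besov balls in $B^s_{p,q}$ with the wavelet norm.

UMD Banach spaces are reflexive. By dominated convergence, the compactness in Asn. 1 is then automatic if $\mathcal F$ has a finite envelope in $L_2(P+Q)$.

THEOREM 4. *If $\beta<\infty$, then $\mathfrak V\le100\,\beta\,\mathfrak T$.*

The proof quantizes a diffuse prior at doubly exponential resolutions, as in generic chaining [24], but with the cells chosen to minimize target error. This produces a martingale whose increments are, conditionally, mixtures of packings. The increments are dependent, so a large level could reveal a smaller one. The decoupling inequality of McConnell and Hitczenko [25, 23] removes that dependence at the cost of a factor $\beta$ in the class norm.

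4.2. *The Characterization.* Thms. 1–4 combine to give our main result.

THEOREM 5. *Suppose $\beta<\infty$. For every fixed or random design and every target,*
$$\frac{\mathfrak T}{15}\ \le\ \mathfrak R\ \le\ 800\,\kappa\,\beta\,\mathfrak T .$$
*Moreover, the worst-case root mean squared error of SB is at most $800\kappa\beta\mathfrak T+3\eta$.*

Taking $\eta\le\mathfrak T$, SB is minimax up to a factor $O(\kappa\beta)$. This factor does not otherwise depend on $n$, the dimension, $P$ or $Q$. We have not optimized the numerical constants.

The design enters $\mathfrak T$ only through its second moments. Hence a random design is as informative, up to constants, as any other design with comparable second moments.

COROLLARY 6. *Consider two designs, each fixed or random, with the same $\mathcal F$ and $Q$, and mark the second by a prime. If $\beta<\infty$ and $\|f\|_{\rm S}\le L\|f\|_{\rm S'}$ on $\mathcal F$ for some $L\ge1$, then $\mathfrak R'\le12000\,\kappa'\beta L\,\mathfrak R$.*

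4.3. *General Classes.* The factor $\beta$ in Thm. 5 cannot be replaced by a universal constant.

THEOREM 7. *For every $k\ge2$ there are a fixed design, a target, and a class isometric to a finite-dimensional $\ell_1$ ball for which $\mathfrak R\ge\sqrt k\,\mathfrak T/40>0$.*

The optimality of SB does extend to all classes if the noise distribution is unknown. Under a fixed design, let $\mathfrak R_{\rm sg}$ be defined like $\mathfrak R$, with the supremum also taken over all laws of the noise vector such that
$$(4.1)\qquad \mathbb E\exp(u^T\epsilon)\le\exp(\sigma^2\|u\|_2^2/2)\qquad\text{for all }u\in\mathbb R^n .$$
The coordinates of $\epsilon$ may be dependent. This is the sub-Gaussian observation scheme of [10].

THEOREM 8. *There are universal $c,C>0$ such that, for every $\mathcal F$, fixed design and target,*
$$c\,\mathfrak V\le\mathfrak R_{\rm sg}\le C\,\mathfrak V,$$
*and SB attains the upper bound up to an additive $C\eta$. If $\beta<\infty$, then also $\mathfrak R\le\mathfrak R_{\rm sg}\le C\beta\,\mathfrak R$.*

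The first statement includes $\ell_1$ balls and bounded Lipschitz classes. The second says that, for UMD classes, independent Gaussian noise is least favorable up to a constant among all noise satisfying eq. (4.1).

**5. Conclusion.** For UMD classes, the minimax risk of regression under covariate shift is, up to a constant, the value of the best tower of local packings. It is attained by balancing many functionals jointly and fitting a function to the resulting estimates. The lower bound holds for all symmetric convex classes, and the estimator remains optimal for all of them under sub-Gaussian noise of unknown law.

We leave three questions open. We have no constant-factor formula under exactly Gaussian noise for classes such as $\ell_1$ balls. We do not know when the estimator can be computed in polynomial time. Finally, if the covariates are random and their law is unknown, our results apply only conditionally on the covariates.

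**References.**

[1] Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.*

[2] Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete.*

[3] Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*

[4] Neykov, M. (2023). On the minimax rate of the Gaussian sequence model under bounded convex constraints. *IEEE Trans. Inform. Theory.*

[5] Prasadan, A. and Neykov, M. (2024). Characterizing the minimax rate of nonparametric regression under bounded star-shaped constraints. arXiv:2401.07968.

[6] Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.*

[7] Pathak, R., Wainwright, M. J. and Xiao, L. (2024). Noisy recovery from random linear observations: Sharp minimax rates under elliptical constraints. *Ann. Statist.*

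[8] Juditsky, A. and Nemirovski, A. (2018). Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. *Ann. Statist.*

[9] Donoho, D. L. and Johnstone, I. M. (1994). Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probab. Theory Related Fields.*

[10] Juditsky, A. and Nemirovski, A. (2020). On polyhedral estimation of signals via indirect observations. *Electron. J. Stat.*

[11] Kpotufe, S. and Martinet, G. (2021). Marginal singularity and the benefits of labels in covariate-shift. *Ann. Statist.*

[12] Pathak, R., Ma, C. and Wainwright, M. J. (2022). A new similarity measure for covariate shift with applications to nonparametric regression. *ICML.*

[13] Ma, C., Pathak, R. and Wainwright, M. J. (2023). Optimally tackling covariate shift in RKHS-based nonparametric regression. *Ann. Statist.*

[14] Zamolodtchikov, P. (2026). A minimax theory of nonparametric regression under covariate shift. arXiv:2603.05897.

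[15] Hanneke, S. and Kpotufe, S. (2024). Help me help you: The aggregate value of source and target data in transfer learning. arXiv:2408.16189.

[16] Gordon, Y., König, H. and Schütt, C. (1987). Geometric and probabilistic estimates for entropy and approximation numbers of operators. *J. Approx. Theory.*

[17] Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle.*

[18] Kallus, N. (2020). Generalized optimal matching methods for causal inference. *J. Mach. Learn. Res.*

[19] Hirshberg, D. A., Maleki, A. and Zubizarreta, J. R. (2019). Minimax linear estimation of the retargeted mean. arXiv:1901.10296.

[20] Liu, J. (2025). Simple and sharp generalization bounds via lifting. Preprint.

[21] van Handel, R. (2025). On the subgaussian comparison theorem. Preprint.

[22] Burkholder, D. L. (1981). A geometrical characterization of Banach spaces in which martingale difference sequences are unconditional. *Ann. Probab.*

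[23] Hytönen, T., van Neerven, J., Veraar, M. and Weis, L. (2016). *Analysis in Banach Spaces, Volume I.* Springer.

[24] Talagrand, M. (2014). *Upper and Lower Bounds for Stochastic Processes.* Springer.

[25] McConnell, T. R. (1989). Decoupling and stochastic integration in UMD Banach spaces. *Probab. Math. Statist.*

[26] Montgomery-Smith, S. (1998). Concrete representation of martingales. *Electron. J. Probab.*

[27] Fan, K. (1953). Minimax theorems. *Proc. Natl. Acad. Sci. USA.*

[28] Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press.

## APPENDIX A: PROOFS

PROOF OF THM. 1. Fix a tower $S_0,\dots,S_J$ and write $s_j=\operatorname{sep}(S_j)$. Entropy $\mathsf H$ and mutual information $\mathsf I$ are measured in bits.

*Level zero.* We have $S_0=(f,-f)$ with $\|f\|_{\rm S}\le1$, and $f\in\mathcal F$ by Jensen's inequality. The laws of the data under $\pm f/2$ have KL divergence at most $1/2$, hence total variation distance at most $1/2$. Every test between them has average error at least $1/4$. The two functions are $s_0/2$ apart, so
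$$(\mathrm A.1)\qquad \mathfrak R^2\ge\tfrac14(s_0/4)^2=s_0^2/64 .$$

*The prior.* Let $I_j$ be independent uniform indices into the lists, and let $\Delta_j$ be one half of entry $I_j$ of $S_j$. Generate the data with regression function $\theta=\sum_j\Delta_j$.

Since $\theta$ need not lie in $\mathcal F$, we also reveal $N=\max\{1,\lceil\|\theta\|_{\mathcal F}\rceil\}$. As $N\le1+\|\theta\|_{\mathcal F}$, we have $(\mathbb EN^2)^{1/2}\le3/2$. Comparing the law of $N$ with the probabilities $2^{-m}$, $m\ge1$, gives $\mathsf H(N)\le\mathbb EN\le3/2$. Let $O$ consist of the data and $N$.

For $m\ge1$, the minimax risk over $m\mathcal F$ is at most $m^2\mathfrak R^2$. Indeed, we can divide the labels by $m$, add Gaussian noise to restore the variance $\sigma^2$, apply an estimator for $\mathcal F$, and multiply its output by $m$. Doing so with $m=N$, which is a function of $\theta$, shows that
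$$(\mathrm A.2)\qquad \mathbb E\big\|\theta-\mathbb E[\theta\mid O]\big\|_Q^2\le\tfrac94\mathfrak R^2 .$$

For $-1\le j\le J$, let $\mathcal G_j$ be the $\sigma$-field generated by $(O,I_{j+1},\dots,I_J)$. Put
$$\mu_j=\mathbb E[\Delta_0+\dots+\Delta_j\mid\mathcal G_j],\qquad \mu_{-1}=0,\qquad v_j=\mathbb E\|\Delta_j+\mu_{j-1}-\mu_j\|_Q^2 .$$
The function inside the last norm is $\mathbb E[\theta\mid\mathcal G_{j-1}]-\mathbb E[\theta\mid\mathcal G_j]$. These martingale increments are orthogonal, so $\sum_{j=0}^Jv_j$ equals the left side of eq. (A.2).

*Short descriptions of the posterior means.* We construct random functions $A_j$, each generated from $(O,I_{j+1},\dots,I_J)$ and fresh randomness, with $\mathbb E[A_j\mid\mathcal G_j]=\mu_j$. Each $A_j$ will take values in a fixed set of size at most $2^{c_j}$. Start with $A_{-1}=0$, $c_{-1}=0$ and $u_{-1}=0$. Given $A_{j-1}$, put
$$T_j=\Delta_j+A_{j-1},\qquad u_j=\mathbb E\|T_j-\mu_j\|_Q^2 .$$
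Then $\mathbb E[T_j\mid\mathcal G_j]=\mu_j$. Let $A_j$ be the average of two independent draws from the conditional law of $T_j$ given $\mathcal G_j$. Thus $\mathbb E\|A_j-\mu_j\|_Q^2=u_j/2$, and we may take $c_j=2(b_j+c_{j-1})$.

The error $A_{j-1}-\mu_{j-1}$ has mean zero given $\mathcal G_{j-1}$, while $\Delta_j+\mu_{j-1}-\mu_j$ is $\mathcal G_{j-1}$-measurable. Hence $u_j=v_j+u_{j-1}/2$. Solving the two recursions gives
$$(\mathrm A.3)\qquad \sum_ju_j\le2\sum_jv_j\le\tfrac92\mathfrak R^2,\qquad c_{j-1}=\sum_{i<j}2^{j-i}16^i\le b_j/7 .$$

*Fano's inequality at level $j\ge1$.* Write $I_{>j}=(I_{j+1},\dots,I_J)$. Given $I_{>j}$, compare the law of the data with its law under the regression function $\sum_{i>j}\Delta_i$. Since the levels are independent and centered,
$$\mathsf I(I_j;\text{data}\mid I_{>j})\le\frac{\log_2e}2\,\mathbb E\Big\|\sum_{i\le j}\Delta_i\Big\|_{\rm S}^2\le\frac{\log_2e}8\sum_{i\le j}b_i\le0.193\,b_j .$$
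As $I_j$ is independent of $I_{>j}$ and $b_j\ge16$, it follows that
$$\mathsf I(I_j;O,I_{>j},A_{j-1})+1\le0.193\,b_j+\tfrac32+\tfrac17b_j+1\le b_j/2 .$$
By Fano's inequality, every decoder of $I_j$ from $(O,I_{>j},A_{j-1})$ errs with probability at least $1/2$.

One such decoder chooses the entry of $S_j/2$ nearest to $\mu_j-A_{j-1}$. When it errs,
$$\|T_j-\mu_j\|_Q=\|\Delta_j-(\mu_j-A_{j-1})\|_Q\ge s_j/4 .$$
Therefore $u_j\ge s_j^2/32$. With eqs. (A.1) and (A.3), this gives $\sum_{j\ge0}s_j^2\le(64+144)\mathfrak R^2\le15^2\mathfrak R^2$. $\square$

PROOF OF THM. 2. Let $\hat\tau_h=\frac1n\sum_iw_h(X_i)Y_i$ and $\zeta_h=\hat\tau_h-\langle w_h,f_0\rangle_P$. For $x\in\mathbb R^{\mathcal H}$ let $\phi(x)=\max_h\{\mathfrak B(w_h;h)+|x_h|\}$. By symmetry of $\mathcal F$,
$$\max_h|\hat\tau_h-\langle h,f_0\rangle_Q|\le\phi(\zeta).$$
The same bound holds with $\hat f_{\rm SB}$ in place of $f_0$, by minimality. So $\|\hat f_{\rm SB}-f_0\|_Q\le2\phi(\zeta)+\eta$, and it remains to show that $\mathbb E\phi(\zeta)^2\le\mathfrak E(w)^2$. Under a fixed design this is an equality.

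Under a random design, we use the convexity of $\phi^2$. Symmetrization with independent uniform signs $r_i$ gives
$$\mathbb E\phi(\zeta)^2\le\mathbb E\,\phi\Big(\big(\tfrac1n\textstyle\sum_i2r_iY_i\,w_h(X_i)\big)_h\Big)^2 .$$
Given $X_i$, the variable $2r_iY_i$ is distributed as $2f_0(X_i)\operatorname{sign}(g')+2\sigma g''$, for independent standard normal $g',g''$. This is the conditional expectation, given $\operatorname{sign}(g')$ and $g''$, of
$$\sqrt{2\pi}\,f_0(X_i)\,g'+2\sigma g''+a\,g''',$$
where $g'''$ is a further independent standard normal variable. Since $2\pi M^2+4\sigma^2\le\kappa^2\sigma^2$, we can choose $a=a(X_i)$ so that this sum is $\mathcal N(0,\kappa^2\sigma^2)$ given $X_i$. Do this independently for each $i$ and apply Jensen's inequality. $\square$

PROOF OF THM. 3. We use the following minimax theorem [27]. If a real function is convex in $x$ on a convex set, and is affine and continuous in $y$ on a compact convex set, then $\inf_x\max_y=\max_y\inf_x$.

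Let
$$\Psi(w)=\Big(\mathbb E\max_h\{\mathfrak B(w_h;h)+\Xi(w_h)\}_+^2\Big)^{1/2}.$$
Since $\Xi$ and $-\Xi$ have the same law, $\mathfrak E\le\sqrt2\,\Psi$. Let $\Pi$ be the set of families $(\pi_h)_{h\in\mathcal H}$ of nonnegative random variables with $\mathbb E(\sum_h\pi_h)^2\le1$. It is convex and weakly compact in $L_2$, and
$$\Psi(w)=\max_{\pi\in\Pi}\sum_h\mathbb E\big[\pi_h\{\mathfrak B(w_h;h)+\Xi(w_h)\}\big].$$
Exchange the infimum over $w$ with this maximum, and fix an optimal $\pi$. Let $p_h=\mathbb E\pi_h$ and discard each $h$ with $p_h=0$. If none remains, then $\inf\Psi=0$ and we are done.

The map $w\mapsto\mathbb E[\pi_h\Xi(w)]/p_h$ is a bounded linear functional on $L_2(P)$, so it equals $\langle z_h,w\rangle_P$ for some $z_h\in L_2(P)$. Thus
$$\inf_w\Psi(w)=\sum_hp_h\,\inf_{w_h}\,\max_{f\in\mathcal F}\big\{\langle h,f\rangle_Q+\langle w_h,z_h-f\rangle_P\big\}.$$
Exchange once more, using Asn. 1. The inner value becomes the maximum of $\langle h,f\rangle_Q$ over those $f\in\mathcal F$ that equal $z_h$ in $L_2(P)$, or $-\infty$ if there are none. Since $\Psi\ge0$, a maximizer $f_h$ exists for every $h$, and
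$$(\mathrm A.4)\qquad \inf_w\Psi(w)\le\sum_hp_h\|f_h\|_Q .$$

For a nonempty set $A$ of indices, put $\pi_A=\sum_{h\in A}\pi_h$, $p_A=\mathbb E\pi_A$ and $f_A=\sum_{h\in A}p_hf_h/p_A\in\mathcal F$. Then $\mathbb E[\pi_A\Xi(f_A)]=p_A\|f_A\|_P^2$.

Let $\lambda=n/(4\kappa^2\sigma^2)$. For $f\in\mathcal F$,
$$\mathbb Ee^{2\lambda\Xi(f)}=\prod_i\mathbb E\exp\Big(\frac{f(X_i)^2}{8\kappa^2\sigma^2}\Big)\le e^{\lambda\|f\|_P^2}.$$
This is immediate under a fixed design. Under a random design it follows from $M\le\kappa\sigma$ and the bound $e^x\le1+2x$ on $[0,1]$. Jensen's inequality for the density $\pi_A/p_A$, followed by the Cauchy–Schwarz inequality, now gives
$$e^{\lambda\|f_A\|_P^2}\le p_A^{-1}\,\mathbb E\big[\pi_Ae^{\lambda\Xi(f_A)}\big]\le p_A^{-1}e^{\lambda\|f_A\|_P^2/2}.$$
That is, $\|f_A\|_{\rm S}^2\le8\kappa^2\ln(1/p_A)$.

Let $\bar p=\sum_hp_h\le1$. Draw $h$ with probability $p_h/\bar p$ and set $Z=\bar pf_h/(\sqrt8\kappa)\in\mathcal F$. Then
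$$\|\mathbb E[Z\mid A]\|_{\rm S}^2\le\bar p^2\ln\frac1{\bar p\,\mathbb P(A)}\le1+\ln\frac1{\mathbb P(A)}\le\log_2\frac2{\mathbb P(A)},$$
so $Z$ is diffuse. By eq. (A.4), $\inf\mathfrak E\le\sqrt2\cdot\sqrt8\,\kappa\,\mathbb E\|Z\|_Q\le4\kappa\mathfrak V$. $\square$

The proof of Thm. 4 needs a lemma, which says that a distribution that is hard to quantize is a mixture of well-separated lists.

LEMMA 9. *Let $L\ge2$ and $K\ge0$ be integers and let $r>0$. Let $\nu$ be a finite measure whose support is finite and has $\|\cdot\|_Q$-diameter at most $2^Kr$. Then $\nu=\sum_t\alpha_t\operatorname{Unif}(S^t)$ for finitely many $\alpha_t>0$ and lists $S^t$ of $L$ points of its support, and there is a set $\mathcal C$ of at most $(K+1)L$ points with*
$$\int\min_{c\in\mathcal C}\|x-c\|_Q^2\,d\nu(x)\le\sum_t\alpha_t\big\{r^2+4\operatorname{sep}(S^t)^2\big\}.$$

PROOF. At stage $t$, choose a list $S^t$ of $L$ points from the support of the remaining measure with the largest possible separation. Subtract the largest multiple $\alpha_t\operatorname{Unif}(S^t)$ that leaves the measure nonnegative. The support shrinks at every stage, so the process ends with the zero measure.

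For $k=0,\dots,K$, consider the first stage, if any, at which the separation is at most $2^kr$. Let $\mathcal C_k$ be a maximal subset of the support at the start of that stage with pairwise distances exceeding $2^kr$. It has fewer than $L$ points, by the choice of the list. Every point used at that stage or later is within $2^kr$ of $\mathcal C_k$.

Let $\mathcal C=\bigcup_k\mathcal C_k$. For a given $t$, take the least $k$ with $\operatorname{sep}(S^t)\le2^kr$. Every entry of $S^t$ is then within $2^kr\le\max\{r,2\operatorname{sep}(S^t)\}$ of $\mathcal C$. $\square$

PROOF OF THM. 4. By Thm. 1, $\mathfrak T<\infty$, and by eq. (2.1) we may assume $\mathfrak T>0$. Let $Z$ be diffuse on a finite space $\Omega$ whose points have positive probability.

*A martingale.* Choose $J\ge2$ with $|\Omega|\le2^{b_J}$, and let $\mathcal A_J$ be the partition into singletons. We write $Z_j=\mathbb E[Z\mid\mathcal A_j]\in\mathcal F$. For $j=J,\dots,1$, let $\mathcal A_{j-1}$ be a coarsening of $\mathcal A_j$ with at most $2^{b_{j-1}}$ cells that minimizes
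$$\delta_j=\mathbb E\|Z_j-Z_{j-1}\|_Q^2 .$$
Grouping the cells of $\mathcal A_j$ by their nearest point in a given set is one such coarsening. Hence
$$(\mathrm A.5)\qquad \delta_j\le\mathbb E\min_{c\in\mathcal C}\|Z_j-c\|_Q^2\qquad\text{whenever }|\mathcal C|\le2^{b_{j-1}} .$$
Diffuseness gives $\mathbb E\|Z_1\|_{\rm S}^2\le1+b_1=17$, so $\mathbb E\|Z_1\|_Q^2\le5\mathfrak T^2$ by eq. (2.1). By orthogonality,
$$(\mathrm A.6)\qquad \mathbb E\|Z\|_Q^2\le5\mathfrak T^2+\sum_{j=2}^J\delta_j .$$

*Rare cells.* Fix $j\ge2$. Call a value $z$ of $Z_j$ *good* if $\|z\|_{\rm S}^2\le4b_j$, and *bad* otherwise. By diffuseness, a cell with a bad value has probability less than $2^{1-4b_j}$. The function $p\log_2(2/p)$ increases on that range, so
$$\mathbb E\big[\|Z_j\|_{\rm S}^2;\ Z_j\text{ bad}\big]\le2^{b_j}\cdot2^{1-4b_j}\cdot4b_j\le4^{-j}.$$
By eq. (2.1), $\mathbb E[\|Z_j\|_Q^2;Z_j\text{ bad}]\le4^{-j}\mathfrak T^2$, and every good value has $\|z\|_Q\le4^j\mathfrak T$.

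*Packings.* For each cell of $\mathcal A_{j-2}$, consider the conditional law of $Z_j$ given that cell. Apply Lemma 9 to its restriction to good values, with
$$L=2^{b_{j-2}},\qquad r=2^{-j}\mathfrak T,\qquad K=3j+1 .$$
Represent each bad value by a constant list of length $L$. The whole conditional law is now a mixture of uniform laws on lists of length $L$, and each list is either constant or made of good values. Let $\mathsf S_j$ be a list drawn from the mixture attached to a random cell of $\mathcal A_{j-2}$.

The union of the sets given by the lemma, together with $0$, has at most
$$1+(3j+2)\,2^{2b_{j-2}}\le2^{16b_{j-2}}=2^{b_{j-1}}$$
points. Using the point $0$ for the bad values, eq. (A.5) gives
$$(\mathrm A.7)\qquad \delta_j\le4\,\mathbb E\operatorname{sep}(\mathsf S_j)^2+2\cdot4^{-j}\mathfrak T^2 .$$

*Decoupling.* Let $\mathcal J$ be either the even or the odd integers in $[2,J]$. Draw a point of $\Omega$. Given this point, independently for each $j\in\mathcal J$, draw $\mathsf S_j$ from the mixture attached to its cell in $\mathcal A_{j-2}$, and draw $Z_j'$ uniformly from $\mathsf S_j$. Put
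$$d_j=Z_j-Z_{j-2},\qquad e_j=Z_j'-Z_{j-2}.$$
We compare the sums of these two sequences by the standard interlacing argument [26, 23].

Let $\mathcal M_j$ be the $\sigma$-field generated by $\mathcal A_j$ and the $e_i$ with $i\in\mathcal J$, $i\le j$. Given $\mathcal M_{j-2}$, the variables $d_j$ and $e_j$ are independent, identically distributed and centered. Therefore
$$\mathbb E[d_j+e_j\mid\mathcal M_{j-2}]=0,\qquad \mathbb E[d_j-e_j\mid\mathcal M_{j-2},\,d_j+e_j]=0 .$$
So listing $(d_j+e_j)/2$ and then $(d_j-e_j)/2$, for $j\in\mathcal J$ in increasing order, gives a martingale difference sequence. Its sum is $\sum_{\mathcal J}d_j$, and its sum with alternating signs is $\sum_{\mathcal J}e_j$. The first sum telescopes to a difference of two elements of $\mathcal F$. By Def. 4,
$$\mathbb E\Big\|\sum_{j\in\mathcal J}e_j\Big\|_{\mathcal F}^2\le4\beta^2 .$$

*Towers.* Let $\mathcal L$ be the $\sigma$-field generated by the point of $\Omega$ and all the lists. For $j\in\mathcal J$, let $D_{j-2}$ be $Z_j'$ minus the mean of $\mathsf S_j$. Then $\sum_{\mathcal J}D_{j-2}=\sum_{\mathcal J}e_j-\mathbb E[\sum_{\mathcal J}e_j\mid\mathcal L]$. Hence
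$$G^2=\mathbb E\Big[\Big\|\sum_{j\in\mathcal J}D_{j-2}\Big\|_{\mathcal F}^2\ \Big|\ \mathcal L\Big]\qquad\text{satisfies}\qquad\mathbb EG^2\le16\beta^2 .$$
Given $\mathcal L$, the $D_{j-2}$ are independent, centered, and uniform on lists of length $2^{b_{j-2}}$. A constant list becomes zero when centered, and centering a list of good values does not increase its mean squared source norm. So
$$\mathbb E\big[\|D_{j-2}\|_{\rm S}^2\mid\mathcal L\big]\le4b_j=32^2\,b_{j-2}.$$
The centered lists, divided by $\max\{32,G\}$ and placed at the levels $j-2$, thus form a packing tower once the other levels are filled with zeros. It follows that
$$\sum_{j\in\mathcal J}\mathbb E\operatorname{sep}(\mathsf S_j)^2\le\mathfrak T^2\,\mathbb E\max\{32,G\}^2\le(1024+16\beta^2)\,\mathfrak T^2 .$$
Add this bound for the two choices of $\mathcal J$ and use eqs. (A.6) and (A.7):
$$\mathbb E\|Z\|_Q^2\le\big\{6+8(1024+16\beta^2)\big\}\mathfrak T^2\le10^4\beta^2\mathfrak T^2.\qquad\square$$

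PROOF OF THM. 5. The lower bound is Thm. 1. By Thms. 2, 3 and 4, the root mean squared error of SB is at most $2(4\kappa\mathfrak V+\eta)+\eta\le800\kappa\beta\mathfrak T+3\eta$. Letting $\eta\to0$ bounds $\mathfrak R$. $\square$

PROOF OF COR. 6. A tower for the second design, divided by $L$, is a tower for the first. So $\mathfrak T'\le L\mathfrak T$. Now apply Thm. 5 to both designs. $\square$

PROOF OF THM. 7. Choose an integer $K$ with $16^K\ge4k$, and put $a_l=16^{lK}$ for $l\ge1$. Take a rooted tree of depth $k$ in which every node at depth $l-1$ has $2^{a_l}$ children. The covariate space is the set of non-root nodes.

For a leaf $\ell$, let $f_\ell$ be the indicator of the path to $\ell$, and let $\mathcal F$ be the convex hull of the functions $\pm f_\ell$. The $f_\ell$ are linearly independent, so $\mathcal F$ is an $\ell_1$ ball. The design contains each node at depth $l$ exactly $a_l$ times, and $\sigma=2$. Thus
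$$\|f\|_{\rm S}^2=\frac14\sum_{l=1}^ka_l\sum_{v\text{ at depth }l}f(v)^2 .$$
Let $Q$ be uniform. Rescaling $\|\cdot\|_Q$ does not change $\mathfrak R/\mathfrak T$, so we compute with $\|f\|_Q^2=\sum_vf(v)^2$. By eq. (2.1), $\mathfrak T>0$.

*The risk is large.* Let $f_0=f_\ell$ for a uniform leaf $\ell$. Let $\mathbb P_v$ be the law of the data given that the path begins at the node $v$, and let $\mathbb P_0$ be the law under $f_0=0$. Two independent uniform paths through $v$ share at least $l$ nodes with probability $2^{-(a_2+\dots+a_l)}$. Hence
$$\int\Big(\frac{d\mathbb P_v}{d\mathbb P_0}\Big)^2d\mathbb P_0\le e^{a_1/4}\sum_{l=1}^k\big(e^{1/4}/2\big)^{a_2+\dots+a_l}\le2e^{a_1/4}.$$
By Jensen's inequality, the data carry at most $1+0.361a_1$ bits of information about $v$. As $a_1\ge16$, Fano's inequality shows that every decoder of $v$ errs with probability at least $1/2$. Paths with different first nodes are $\sqrt{2k}$ apart. Decoding by the path nearest to an estimate therefore gives $\mathfrak R^2\ge k/4$.

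*Every tower is small.* Fix a tower and let $t_j^2=\mathbb E\|D_j\|_{\mathcal F}^2$. In $\ell_1$, Khintchine's inequality gives $\sum_j\|x_j\|^2\le2\,\mathbb E\|\sum_jr_jx_j\|^2$ for independent uniform signs $r_j$. With symmetrization, this yields $\sum_jt_j^2\le8$.

Call an entry $f$ of $S_j$ *typical* if $\|f\|_{\mathcal F}\le2t_j$ and $\|f\|_{\rm S}^2\le4b_j$. By Markov's inequality, at least half of the entries are typical. For $j=0$, both are. Let $m=\lfloor j/K\rfloor$, and split a typical $f$ by depth into three parts, some of which may be empty.

(i) At each of the depths $m$ and $m+1$, its Euclidean norm is at most $\|f\|_{\mathcal F}\le2t_j$.

(ii) On the depths $l\ge m+2$, its squared Euclidean norm is at most $\varphi_j$, where $\varphi_j=16b_j/a_{m+2}$ if $m+2\le k$ and $\varphi_j=0$ otherwise. Summing a geometric series for each $m$ gives $\sum_j\varphi_j\le2k\,16^{-K}\le1/2$.

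(iii) If $m\ge2$, its restriction to the depths $l\le m-1$ lies in the convex hull of a fixed set of at most $2^{2a_{m-1}}$ vectors, each of norm at most $2t_j\sqrt k$. By Maurey's argument, it is within $2t_j$ of an average of $k$ of them. There are at most $2^{2ka_{m-1}}\le2^{b_j/2}<2^{b_j-1}$ such averages, so two typical entries share one.

In every case there are two typical entries whose third parts are within $4t_j$. So $\operatorname{sep}(S_j)^2\le32t_j^2+4\varphi_j+16t_j^2$. Summing over $j$ gives $\mathfrak T^2\le386<20^2$, and hence $\mathfrak R/\mathfrak T\ge\sqrt k/40$. $\square$

PROOF OF THM. 8. Talagrand's comparison theorem, in its moment form [24], [28, §8.6], states that under eq. (4.1) every finite $T\subset\mathbb R^n$ satisfies
$$\Big(\mathbb E\max_{t\in T}|t^T\epsilon|^2\Big)^{1/2}\le C_0\,\sigma\,\mathbb E\max_{t\in T}|t^Tg|,$$
where $g$ is a standard normal vector and $C_0$ is universal. Both $\max_h\mathfrak B(w_h;h)$ and $\mathbb E\max_h|\Xi(w_h)|$ are at most $\mathfrak E(w)$. In the notation of the proof of Thm. 2, we get $(\mathbb E\phi(\zeta)^2)^{1/2}\le(1+C_0)\mathfrak E(w)$. Thm. 3 then gives the upper bound.

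For the lower bound, let $Z$ be diffuse and let $z=(Z(X_i)/\sigma)_{i\le n}$, so that $\|z\|_2=\|Z\|_{\rm S}$. For a unit vector $u$ and $t>0$, apply Def. 3 to the event $\{u^Tz\ge t\}$. This shows that its probability is at most $2\cdot2^{-t^2}$.

Multiply $Z$ by an independent uniform sign, and let $Z^{(1)},Z^{(2)}$ be independent copies of the result. By the tail bound and [28, Prop. 2.5.2], there is a universal $a\in(0,1]$ such that $(aZ^{(2)}(X_i))_{i\le n}$ satisfies eq. (4.1). Use this vector as the noise, and take $f_0=aZ^{(1)}\in\mathcal F$.

The labels are unchanged when the two copies are exchanged. Every estimator therefore has the same mean squared error for $aZ^{(1)}$ as for $aZ^{(2)}$. By the triangle inequality,
$$2\mathfrak R_{\rm sg}\ge a\big(\mathbb E\|Z^{(1)}-Z^{(2)}\|_Q^2\big)^{1/2}=a\big(2\,\mathbb E\|Z\|_Q^2\big)^{1/2}.$$
Taking the supremum over $Z$ proves the lower bound.

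Finally, Gaussian noise satisfies eq. (4.1), so $\mathfrak R\le\mathfrak R_{\rm sg}$. Thms. 1 and 4 give $\mathfrak V\le1500\beta\,\mathfrak R$, which proves the last claim. $\square$
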